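# Evaluating sequential plans with limited memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The G-formula evaluates a plan by conditioning, at each stage, on all earlier actions and on every covariate adjusted for so far. We ask which of these variables may be forgotten. For causal diagrams with hidden variables, we give a graphical criterion under which a formula that uses an arbitrary set of earlier variables at each stage is correct. The criterion is also necessary once non-ancestors are discarded, and discarding them never spoils a correct formula. When every covariate affects the outcome by a route that bypasses the actions, the least memory needed at a stage equals a maximum number of disjoint paths, and one formula attains this minimum at all stages. With a single covariate that has no such route, the minimization is NP-hard for two actions.

## 1 INTRODUCTION

This paper asks how much of a patient's record must be carried from one stage of a plan to the next in order to predict the plan's effect. Pearl and Robins (1995) showed how to recognize, from a causal diagram, covariates on which the G-formula of Robins (1986) may be based. In that formula a variable, once used, is conditioned on until the end. The tables therefore grow exponentially with the length of the plan, and the last table is estimated only from patients who happened to follow the whole plan. An analyst will want to drop old variables as new ones arrive.

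Figure 1 shows that this needs care. The treatments are $X_1$ and $X_2$, and $Y$ is survival. The first physician consults an item $Z$ of the patient's history, which affects survival through a baseline laboratory value $Z'$.

$$X_1\leftarrow Z\rightarrow Z'\rightarrow Y,\qquad X_1\rightarrow X_2\rightarrow Y,\qquad X_1\rightarrow Y$$

*Figure 1: $Z$ may be exchanged for $Z'$ between the two stages, but not $Z'$ for $Z$.*

Either covariate removes all confounding at either stage. Yet of the two expressions

$$\sum_{z,z'}P(z)P(z'|z,x_1)P(y|z',x_1,x_2),\qquad \sum_{z,z'}P(z')P(z|z',x_1)P(y|z,x_1,x_2) \tag{1}$$

only the first gives the effect of the plan. If $X_1$ is nearly a copy of $Z$, the second is nearly the unadjusted probability $P(y|x_1,x_2)$. So it is not enough to check each stage for confounding. Nor is it necessary that a forgotten variable be irrelevant to $Y$: a cause of $Y$ unrelated to anything else can be dropped at any time.

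The closest earlier results concern formulas that never forget. Complete criteria for adjustment were given by Shpitser et al. (2010) for one stage and by Jung et al. (2024) for several. Smallest adjustment sets for one stage are minimum cuts [Acid & de Campos 1996, van der Zander et al. 2019]. Rotnitzky and Smucler (2020) compared the variances of cumulative formulas, and Adenyo et al. (2024) lowered these variances by using independencies in the diagram to drop covariates. In Markov decision processes, the benefit of forgetting all but the current state is well known [Liu et al. 2018, Kallus & Uehara 2020]. Lauritzen and Nilsson (2001) studied limits on the memory of the decision maker, whereas ours are limits on the evaluator.

We extend the criterion of Pearl and Robins to conditioning sets that need not be nested and may omit past actions (Section 3), and we prove a converse (Section 4). The converse gives lower bounds on the memory of every correct formula of this kind, however it was derived. Section 5 uses it to determine the least memory.

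## 2 SCHEDULES

**Notation:** $G$ is a directed acyclic graph with observed and hidden nodes. The observed nodes are the actions $X=\{X_1,\dots,X_n\}$, the outcome $Y$, and the covariates. Each node counts as its own ancestor and descendant. Until Section 6.1 we assume, with Pearl and Robins, that $X_k$ is an ancestor of $X_{k+1}$ and $X_n$ an ancestor of $Y$. We write $X_{<k}=\{X_1,\dots,X_{k-1}\}$, and:

- $N_k$ for the observed nondescendants of $X_k$, which include $X_{<k}$;
- $G_k$ for $G$ without the nodes $X_{k+1},\dots,X_n$ and without the arrows leaving $X_k$;
- $A_k$ for the ancestors of $\{X_k,Y\}$ in $G_k$, and $W_k=A_k\cap N_k$.

Pearl and Robins keep the later actions in $G_k$ as parentless nodes, which changes none of our $d$-separation tests. Since $G_k$ is a subgraph of $G_{k+1}$ and $X_k\in A_{k+1}$,

$$A_k\subseteq A_{k+1}. \tag{2}$$

A **model** gives each node a finite state space and a conditional probability table, such that the observed distribution is positive. The effect of the plan $x=(x_1,\dots,x_n)$ is written $P(y|\hat x)$.

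A **schedule** is any sequence $S=(S_1,\dots,S_n)$ with $S_k\subseteq N_k$. Its **memory** at stage $k$ is $|S_k|$. With $S_{n+1}=\{Y\}$ and $s_{n+1}=y$, its formula is

$$F_S(y)=\sum_{s_1,\dots,s_n}P(s_1)\prod_{k=1}^nP(s_{k+1}|s_k,x_k). \tag{3}$$

Each $s_k$ ranges separately over the configurations of $S_k$, so (3) is a product of stochastic matrices. A factor is zero if a variable has different values on the two sides of the bar. Thus a remembered covariate keeps its value, and an action keeps its planned value until it is first forgotten. The choice

$$S_k=Z_1\cup\dots\cup Z_k\cup X_{<k} \tag{4}$$

gives the G-formula based on $Z_1,\dots,Z_n$.

**Definition 1** *A schedule is* valid *if $F_S(y)=P(y|\hat x)$ for every model of $G$, every plan $x$ and every $y$.*

## 3 ADMISSIBLE SCHEDULES

The criterion tracks a set $C_k$ of **active** variables, those on which the adjustments made so far may depend. Put $C_0=\emptyset$ and

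$$\begin{aligned}
Q_k&=\{X_k\}\cup(C_{k-1}\setminus S_k),\\
B_k&=\{v\in S_k:\ S_k\setminus\{v\}\text{ does not $d$-separate $v$ from $Q_k$ in }G_k\},\\
C_k&=\{X_k\}\cup(C_{k-1}\cap S_k)\cup B_k.
\end{aligned} \tag{5}$$

**Theorem 1** *A schedule is valid if, for every $1\le k\le n$,*

$$(Y\perp\!\!\!\perp Q_k\mid S_k)_{G_k}. \tag{6}$$

In words, an active variable must pass the same test as an action at the moment it is forgotten, and the variables that screen it off become active in its place.

We first apply the theorem to Figure 1. The first expression in (1) has $S_1=\{Z\}$ and $S_2=\{Z',X_1\}$. Then $C_1=\{X_1,Z\}$ and $Q_2=\{X_2,Z\}$, and both tests succeed. The second has $S_1=\{Z'\}$ and $S_2=\{Z,X_1\}$. Now $Q_2=\{X_2,Z'\}$, and the arrow $Z'\to Y$ violates (6). For a cumulative schedule (4) we always have $Q_k=\{X_k\}$, and (6) is the condition of Theorem 1 of Pearl and Robins (1995).

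**Proof of Theorem 1:** Define weights $w_0=1$ and

$$w_k=\mathbf 1\{X_k=x_k\}\,\frac{E[w_{k-1}|S_k]}{P(x_k|S_k)}. \tag{7}$$

They are analogous to the marginalized importance weights of Markov decision processes. They satisfy

$$E[w_k|S_k]=E[w_{k-1}|S_k] \tag{8}$$

and

$$E[w_k\mathbf 1\{S_{k+1}=s_{k+1}\}]=\sum_{s_k}E[w_{k-1}\mathbf 1\{S_k=s_k\}]\,P(s_{k+1}|s_k,x_k).$$

Hence $F_S(y)=E[w_n\mathbf 1\{Y=y\}]$.

1. Let $P_k$ be the product of the tables of the nodes of $G_k$, with $x_k,\dots,x_n$ substituted wherever these actions occur as parents. This is the node-splitting device of Richardson and Robins (2013). Put $P_{n+1}=P$, and write $E_k$ for expectation under $P_k$. The law $P_k$ factorizes over $G_k$ and agrees with $P$ on $N_k\cup\{X_k\}$. Summing out the childless action shows that $P_1(y)=P(y|\hat x)$. It also shows that $P_k$ and $P_{k+1}$ give the same probability to each configuration of $N_k\cup\{X_k,Y\}$ in which $X_k=x_k$.

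2. The weight $w_k$ is a function of $C_k$. Assume this for $k-1$, so that $w_{k-1}$ is a function of $Q_k$ and $C_{k-1}\cap S_k$. The intersection property of $d$-separation (Appendix I) gives $(Q_k\perp\!\!\!\perp S_k\setminus B_k\mid B_k)_{G_k}$. The conditional law of $Q_k$ given $S_k$ therefore depends on $B_k$ only, and the assertion follows from (7).

3. Both $w_k$ and $w_{k-1}$ are functions of $Q_k\cup S_k$. By step 1, (6) and (8),

$$\begin{aligned}
E_{k+1}[w_k\mathbf 1\{Y=y\}]&=E_k[w_k\mathbf 1\{Y=y\}]\\
&=E_k\big[E[w_k|S_k]\,P_k(y|S_k)\big]\\
&=E_k\big[E[w_{k-1}|S_k]\,P_k(y|S_k)\big]\\
&=E_k[w_{k-1}\mathbf 1\{Y=y\}].
\end{aligned}$$

Chaining these equalities from $k=n$ to $k=1$ gives $F_S(y)=P_1(y)$. □

**Definition 2** *A schedule satisfying (6) for all $k$ is called* admissible.

## 4 NECESSITY OF THE CRITERION

A failed test does not obviously invalidate (3), because an error made at one stage might be undone at another. Cancellation of this sort occurs in the opening example of Pearl and Robins, shown in Figure 2.

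$$X_1\leftarrow U_1\rightarrow Z\leftarrow U_2\rightarrow Y,\qquad X_1\rightarrow Z\rightarrow X_2\rightarrow Y,\qquad X_1\rightarrow X_2,\qquad X_1\rightarrow Y$$

*Figure 2: The example of Pearl and Robins; $U_1$ and $U_2$ are hidden.*

There $\sum_zP(z|x_1)P(y|z,x_1,x_2)$ is correct although both factors are confounded. The next theorem shows that, within the sets $W_k$, condition (6) accounts for every possible cancellation. By **trimming** a schedule we mean replacing each $S_k$ by $S_k\cap W_k$.

**Theorem 2** *Trimming a valid schedule produces an admissible one. In particular, a schedule with $S_k\subseteq W_k$ for all $k$ is valid if and only if it is admissible.*

**Proof:** We use an undirected version of (5). Let $M_k$ be the moral graph of $G_k$ restricted to $A_k$. Write $\partial_kL$ for the nodes outside $L$ that have an $M_k$-neighbor in $L$. Starting from $C'_0=\emptyset$, let $L_k$ be the union of those components of $M_k-S_k$ that meet $\{X_k\}\cup(C'_{k-1}\setminus S_k)$, and put

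$$C'_k=\{X_k\}\cup(C'_{k-1}\cap S_k)\cup\partial_kL_k. \tag{9}$$

Note that $\partial_kL_k\subseteq S_k$, and that $C'_k\subseteq A_k$ by (2). Call the schedule **sealed** if $Y\notin L_k$ for all $k$. The main work lies in the following lemma, proved in Appendix II.

**Lemma 1** *Every valid schedule is sealed.*

Trimming does not change $L_k$ or $C'_k$. It thus suffices to show that a sealed schedule with $S_k\subseteq W_k$ is admissible.

Suppose $C_{k-1}\subseteq C'_{k-1}$. Then $Q_k\subseteq L_k$, so $S_k$ separates $Q_k$ from $Y$ in $M_k$, and (6) follows by moralization (Appendix I). Likewise, each $v\in S_k\setminus\partial_kL_k$ is separated from $Q_k$ by $S_k\setminus\{v\}$. Hence $B_k\subseteq\partial_kL_k$ and $C_k\subseteq C'_k$, which continues the induction. □

For trimmed schedules, then, "valid", "sealed" and "admissible" all mean the same. Pearl and Robins call a problem *G-identifiable* if some cumulative schedule (4) is admissible.

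**Corollary 1** *A valid schedule exists if and only if the problem is G-identifiable.*

Indeed, if $S$ is sealed then $W_k\supseteq S_k\cap A_k$ separates $X_k$ from $Y$ in $M_k$, so the cumulative schedule $W_1,\dots,W_n$ is admissible. The converse is Theorem 1.

**Corollary 2** *On a diagram with $p$ nodes, a valid schedule with memory at most $m\ge1$ at every stage can be found, or shown not to exist, in time $p^{O(m)}$.*

This holds because only admissible schedules need be searched, and stage $k$ of (5)–(6) depends on the past only through $C_{k-1}$. That set has at most $m+1$ members, so its attainable values can be listed stage by stage.

## 5 FINDING A SCHEDULE OF LEAST MEMORY

Figure 1 shows that sets chosen separately for different stages need not fit together. One might therefore expect that saving memory at one stage costs memory at another. We now show that for a large class of diagrams it does not.

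Let $D$ consist of the non-action nodes, including $Y$, that have a directed path to $Y$ containing no action. Call a schedule **prognostic** if $S_k\subseteq D\cup X$ for all $k$. Such a schedule is already trimmed. Define:

- $H$, the undirected graph on $D\cup X$ in which each member of $D$ forms a clique with its parents;
- $J_k$, the set consisting of $X_{<k}$ and of those members of $D$ that have a directed path to one of $X_1,\dots,X_k$ with no interior node in $D\cup X$.

Thus $J_k$ holds the past actions and the prognostic factors that have entered some decision by stage $k$. A **$k$-cut** is a subset of $N_k\cap(D\cup X)$ that meets every path of $H$ from $J_k$ to $Y$, endpoints included.

Give each node a positive cost $c(v)$, for example 1 or the logarithm of its number of states. Let $\kappa_k$ be the least total cost of a $k$-cut.

**Theorem 3** *A valid prognostic schedule exists if and only if a $k$-cut exists for every $k$. In that case:*

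*(i) every valid prognostic schedule has $c(S_k)\ge\kappa_k$ for every $k$;*

*(ii) one valid prognostic schedule has $c(S_k)=\kappa_k$ for all $k$ simultaneously, and it can be found by $n$ minimum-cut computations.*

*If every observed ancestor of $Y$ lies in $D\cup X$, then (i) holds for all valid schedules.*

With unit costs, Menger's theorem identifies $\kappa_k$ as the largest number of paths of $H$ from $J_k$ to $Y$ of which no two share a node of $N_k$.

For example, take the arrows $Z_k\to X_k$, $Z_k\to Z_{k+1}$ and $X_k\to Z_{k+1}$, with $Z_{n+1}=Y$. Then $\kappa_k=1$, attained by $S_k=\{Z_k\}$. Now add a hidden parent $U$ of $Z_1,\dots,Z_{n+1}$. Each member of $J_k$ becomes adjacent to $U$ in $H$, so $\kappa_k=2k-1$, and no correct formula of the form (3) forgets anything.

**Proof of Theorem 3:** We rely on a simpler form of the criterion, also proved in Appendix II.

**Lemma 2** *A prognostic schedule is valid if and only if, for every $j$, every path of $H$ from $J_j$ to $Y$ contains nodes $v_j\in S_j,\dots,v_n\in S_n$ in this order, with repetitions allowed.*

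So the task of blocking a path may be handed from one variable to another, but only in the direction of $Y$.

By Lemma 2, each $S_k$ of a valid prognostic schedule is a $k$-cut. This proves (i) and the necessity of the cuts. The last sentence of the theorem follows from Theorem 2, since trimmed schedules are then prognostic.

Now assume that the cuts exist, and let $\partial$ denote the boundary in $H$. Call a set $R$ of nodes of $H$ *$k$-feasible* if

$$Y\in R,\qquad R\cap J_k=\emptyset,\qquad \partial R\subseteq N_k.$$

The boundary of such a set is a $k$-cut. Conversely, after a $k$-cut is deleted, the component of $Y$ is $k$-feasible and has its boundary within the cut. So $\kappa_k$ is the minimum of $c(\partial R)$ over $k$-feasible $R$.

Let $R_k$ be a minimizer for stage $k$ and $R'$ a minimizer for stage $k+1$. Their intersection is $(k+1)$-feasible, because its boundary lies in $\partial R_k\cup\partial R'\subseteq N_{k+1}$.

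Their union is $k$-feasible. Since $J_k\subseteq J_{k+1}$, we need only show that any $v\in\partial R'\setminus N_k$ lies in $R_k$. Such a $v$ is a descendant of $X_k$. Having a neighbor in $H$, it belongs to $D$ or has a child in $D$. So $H$ contains a path from $v$ to $Y$ made of descendants of $X_k$. This path avoids $\partial R_k$, and therefore $v\in R_k$.

Submodularity (Appendix I) now gives

$$c(\partial(R_k\cap R'))\le\kappa_k+\kappa_{k+1}-c(\partial(R_k\cup R'))\le\kappa_{k+1}.$$

Setting $R_{k+1}=R_k\cap R'$, we obtain minimizers $R_1\supseteq\dots\supseteq R_n$. Put $S_k=\partial R_k$. On a path from $J_j$ to $Y$, and for $k\ge j$, let $v_k$ be the node just before the path first enters $R_k$. These nodes occur in order because the sets $R_k$ decrease. By Lemma 2 the schedule is valid. □

The covariate $Z$ of Figure 2 is not in $D$: it indicates a hidden cause of $Y$ but affects $Y$ only through treatment. One such covariate is enough to make the problem hard.

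**Theorem 4** *Deciding whether a valid schedule has memory at most $m$ at every stage, with $m$ part of the input, is NP-complete. This remains so for two actions and a single covariate outside $D$.*

**Proof:** By Theorems 1 and 2, an admissible schedule serves as a certificate. For hardness, take an instance $K$ of the three-terminal vertex cut problem (Appendix I), with terminals $U_1,U_2,U_3$ and $q$ edges. Enlarge Figure 2 as follows:

- add $U_3$ as a hidden parent of $X_2$;
- add the nonterminal vertices of $K$ as parentless covariates;
- for each edge $e$ of $K$, add a covariate $V_e$ whose parents are the ends of $e$ and whose children are $X_1$ and $Y$.

The only covariate outside $D$ is $Z$.

Let $S$ be valid, hence sealed. Each $V_e$ is adjacent to $X_1$ and $Y$ in $M_1$, so it lies in $S_1\cap C'_1$, and then also in $S_2$. Similarly $X_1\in S_2$, and the path $X_2-Z-U_2-Y$ forces $Z\in S_2$. With these forced nodes deleted,

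- $M_1$ is $K$ together with the edges $X_1-U_1$ and $U_2-Y$;
- $M_2$ is $K$ together with the edges $X_2-U_3$, $U_1-U_2$ and $U_2-Y$.

Let $T$ be the set of vertices of $K$ in $S_2$. Since $Y\notin L_2$, $T$ separates $U_3$ from $U_1$ and $U_2$ in $K$. It also separates $U_1$ from $U_2$. For suppose a path of $K$ from $U_1$ to $U_2$ avoids $T$. The path meets $S_1$ because $Y\notin L_1$, and its first node in $S_1$ belongs to $C'_1$. That node is forgotten at stage 2, and the rest of the path puts $Y$ in $L_2$, a contradiction. Hence $T$ is a three-terminal cut, and $|S_2|=q+2+|T|$.

Conversely, for any three-terminal cut $T$, let $S_1$ consist of $T$ and all the $V_e$, and let $S_2=S_1\cup\{X_1,Z\}$. This schedule is trimmed and sealed, hence valid. Its largest memory is $q+2+|T|$. □

The construction also shows that a simultaneous minimum can fail to exist. Let $K$ have nonterminals $a,a',b$, with $a$ and $a'$ each adjacent to $U_1$, $U_3$ and $b$, and with $b$ adjacent to $U_2$. Count only these three variables. Both $a$ and $a'$ are needed at stage 2, and keeping them throughout gives memories $(2,2)$. The only way to use one variable at stage 1 is to take $b$, which cannot then be forgotten. This gives $(1,3)$.

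## 6 GENERALIZATIONS

### 6.1 CONCURRENT ACTIONS

Drop the assumption that $X_k$ is an ancestor of $X_{k+1}$. Require instead that no action be a descendant of a later one, and let $N_k$ be the observed nodes that descend from none of $X_k,\dots,X_n$. We still take $Y$ to be a descendant of $X_n$.

**Theorem 5** *Theorem 1 remains true. Theorems 2 and 3 remain true provided each $X_k$, $k<n$, is an ancestor of $X_{k+1}$ or of $Y$ in $G_{k+1}$.*

The proofs are unchanged. They use the ordering only through three facts: $N_k\cup\{X_k\}\subseteq N_{k+1}$; no descendant of $X_k,\dots,X_n$ lies in $N_k$; and, for Theorems 2 and 3, the inclusion (2). The proviso gives (2). It holds, in particular, whenever each action has an effect on $Y$ not mediated by the other actions.

### 6.2 THE NUMBER OF VARIABLES MEASURED

One may prefer to minimize $|S_1\cup\dots\cup S_n|$, the number of variables ever used. This is hard even for the diagrams in which memory is easy to minimize.

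**Theorem 6** *Minimizing $|S_1\cup S_2|$ over valid schedules is NP-hard for two actions, even when every covariate lies in $D$.*

**Proof:** In the construction of Theorem 4, replace $U_1\to Z\leftarrow U_2$ by $U_3\to Z\to Y$. The variables $V_e$, $X_1$ and $Z$ are still forced. Since $Z\notin N_1$, a sealed schedule must separate $U_1$ from both $U_2$ and $U_3$ in $K$ at stage 1. At stage 2 it must separate $U_3$ from $U_2$. So $S_1\cup S_2$ contains a three-terminal cut. Conversely, the schedule built there from a cut $T$ is again trimmed and sealed, and uses $q+2+|T|$ variables. □

### 6.3 VARIABLES OUTSIDE THE ANCESTRAL SETS

Trimming cannot be omitted from Theorem 2. Take $X_1\leftarrow U\to Z\leftarrow U'\to Y$ and $X_1\to X_2\to Y$, with $U$ and $U'$ hidden. The schedule $S_1=\{Z\}$, $S_2=\{X_1\}$ violates (6), yet its formula reduces to the correct value $P(y|x_1,x_2)$. We have not characterized the validity of untrimmed schedules. This does not affect the minimization results, since trimming preserves validity and never adds a variable.

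## APPENDIX I

We collect the standard results used above.

**Plans.** $P(y|\hat x)$ is the marginal of the product of the tables of all non-action nodes, with $x$ substituted for $X$.

**$d$-separation** [Pearl 1988]. It implies conditional independence in every distribution that factorizes over the graph. It also has the intersection property: for disjoint sets, $Q\perp\!\!\!\perp T\mid B\cup T'$ and $Q\perp\!\!\!\perp T'\mid B\cup T$ together imply $Q\perp\!\!\!\perp T\cup T'\mid B$.

**Moralization** [Lauritzen et al. 1990]. The moral graph makes each *family* (a node with its parents) a clique. Suppose three disjoint sets lie in an ancestral set, and one separates the other two in the moral graph of that ancestral set. Then it $d$-separates them.

**Submodularity.** In an undirected graph with nonnegative node costs,

$$c(\partial(R\cap R'))+c(\partial(R\cup R'))\le c(\partial R)+c(\partial R').$$

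This is because $c(\partial R)$ is the coverage function $c(R\cup\partial R)$ minus the additive function $c(R)$.

**Three-terminal cut.** Finding the fewest edges whose deletion pairwise disconnects three given vertices is NP-hard [Dahlhaus et al. 1994]. So is the vertex version, in which the terminals are nonadjacent, no vertex is isolated, and only nonterminals may be deleted. To see this, pass to the line graph and attach each terminal to the edges incident with it.

## APPENDIX II

### Proof of Lemma 1

Let $S$ be valid. In the spirit of path analysis [Wright 1934], we attach a model to each walk in $G$ and extract from $F_S$ the coefficient of the product of its edge parameters. Validity fixes these coefficients. We then combine different walks linearly to show that $S$ is sealed.

**1. Signals.** A *signal* is a real vector $\lambda=(\lambda(0),\dots,\lambda(n))$. Let $u_k$ be the signal equal to 1 at stages $\ge k$ and to 0 before, so that $u_{n+1}=0$. A node is *held* at stage $k\in\{1,\dots,n\}$ if it lies in $S_k\cup\{X_k\}$. No node is held at stages 0 and $n+1$. Let $r(v,k)$ be the first stage $\ge k$ at which $v$ is not held. Define a linear map $\Phi_v$ on signals recursively by

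$$(\Phi_v\lambda)(k)=\begin{cases}\lambda(k)&\text{if $v$ is not held at stage }k,\\(\Phi_v\lambda)(k-1)&\text{if }v\in S_k,\\0&\text{if }v=X_k.\end{cases}$$

If $v$ is a node of $G_k$ and $r=r(v,k)$, then

$$\Phi_vu_k=u_r=\Phi_vu_r. \tag{10}$$

Write $j^*=r(X_j,j)$ and $p_j=u_j-u_{j^*}$.

A *walk* is a sequence $v_0,\dots,v_m=Y$, $m\ge1$, of successively adjacent nodes of $G$. Nodes and edges may repeat. An interior position is a *collider* if both its edges point to it. Given a signal $\lambda$, put $a_1=\lambda$ and, for $1\le i<m$,

$$a_{i+1}=\begin{cases}\Phi_{v_i}a_i-a_i&\text{if position $i$ is a collider},\\ \Phi_{v_i}a_i&\text{otherwise.}\end{cases} \tag{11}$$

We say that $\lambda$ *yields* $a_m(n)$ on the walk. Let $\tau=1$ if the walk is a directed path to $Y$ with no action after $v_0$, and $\tau=0$ otherwise.

**2. On every walk starting at $X_j$, the signal $p_j$ yields $\tau$.** Give each position $i$ a bit $z_i\in\{-1,1\}$. The value of a node is the tuple of bits at its positions, and unvisited nodes are independent fair bits. To the edge between positions $i-1$ and $i$ attach $t_i=\theta_iz_{i-1}z_i$.

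Given its parents, a node draws its bits independently. The bit $z_i$ has probability $\frac12(1+\sum t_e)$, where the sum is over the edges of the walk pointing to position $i$. When all $|\theta_i|<\frac12$, this is a positive model of $G$. Let the plan set all bits of all actions to $+1$.

Every quantity below is a rational function of $\theta$ that is regular at 0. Write $\equiv$ for equality of power series modulo $\theta_1^2,\dots,\theta_m^2$. Put $y_i=z_i\theta_{i+1}\cdots\theta_m$. We claim

$$E[y_i\mid\text{all other bits}]\equiv\begin{cases}0&\text{if }i=0,\\y_{i-1}-y_{i-2}&\text{if position $i-1$ is a collider},\\y_{i-1}&\text{otherwise.}\end{cases} \tag{12}$$

For $i<m$, the factor $\theta_{i+1}$ in $y_i$ allows us to set $\theta_{i+1}=0$ when computing the conditional mean of $z_i$. For $i=0$ that mean is then 0. For $i\ge1$, the bit $z_i$ then enters the joint law through a single factor. This factor is $1+t_i$, giving the mean $\theta_iz_{i-1}$, unless position $i-1$ is a collider. In that case it is $1+t_{i-1}+t_i$, giving the mean

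$$\frac{\theta_iz_{i-1}}{1+t_{i-1}}\equiv\theta_iz_{i-1}-\theta_i\theta_{i-1}z_{i-2}.$$

This proves (12).

Let $\mu_i(k)$ be the coefficient of $\theta_1\cdots\theta_m$ in $E[w_ky_i]$, with $w_k$ as in (7). There are three cases.

- If $v_i$ is not held at stage $k$, then $w_k$ does not involve $z_i$, so $y_i$ may be replaced by the right side of (12).
- If $v_i\in S_k$, then $\mu_i(k)=\mu_i(k-1)$ by (8).
- If $v_i=X_k$, then $E[w_ky_i]=\theta_{i+1}\cdots\theta_m$. So $\mu_i(k)$ is 1 for $i=0$ and 0 otherwise.

It follows that $\mu_0=p_j$. Since consecutive positions cannot both be colliders, induction gives $\mu_i=\Phi_{v_i}a_i$ for $i\ge1$, where the $a_i$ obey (11) with $a_1=p_j$. As $Y$ is never held, the mean of $z_m$ under $F_S$ has coefficient $a_m(n)$.

Under the plan itself, the mean of a non-action bit is the $\theta$-weighted sum of the means of its parent bits, and the mean of an action bit is 1. The coefficient of $\theta_1\cdots\theta_m$ in the true mean of $z_m$ is therefore $\tau$. Validity gives $a_m(n)=\tau$.

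**3. On every walk that starts with an arrow out of $X_j$, the signal $u_{j^*}$ yields 0.** By step 2 and linearity, it suffices to show that $u_j$ yields $\tau$. We show this for all walks starting with an arrow out of some $X_l$, $l\ge j$, by induction on their length.

Follow the walk to the first position after 0 that is a collider, an action or the end. The non-action nodes up to and including this position descend from $X_l$, so they are not in $S_j$ and satisfy $\Phi_vu_j=u_j$. If the position is the end, the yield is $1=\tau$. If it is a non-action collider, the yield is $0=\tau$.

Otherwise it is an action $X_h$ with $h>l$, so that $\tau=0$ and $\Phi_{X_h}u_j=u_j-p_h$. If the position is a collider, the signal $-p_h$ continues to a parent of $X_h$ and yields 0 by step 2. If not, $u_j-p_h$ continues to a child. On the remaining walk, $u_j$ and $p_h$ have the same yield, by the induction hypothesis and step 2. The total is again 0.

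**4. Reflection.** A *step* is an ordered pair of adjacent nodes. Call $\lambda$ *harmless* on a step if it yields 0 on every walk beginning with that step. The harmless signals on a step form a linear space. Suppose $\lambda$ is harmless on a step into $v$. Prefixing that step to walks from $v$ shows that:

- $\Phi_v\lambda$ is harmless on every step from $v$ to a child;
- if the incoming step came from a child, $\Phi_v\lambda$ is harmless on every step from $v$ to a parent;
- if it came from a parent, $\Phi_v\lambda-\lambda$ is harmless on every step from $v$ to a parent.

*Claim. Let $1\le k\le n$, $v\in A_k$ and $r=r(v,k)$. If $u_k$ is harmless on a step into $v$, then*

*(a) $v\ne Y$;*

*(b) $u_r$ is harmless on every step out of $v$;*

*(c) if the incoming step came from a parent, $u_k$ is harmless on every step from $v$ to a parent.*

Part (a) holds because $u_k$ yields 1 on a one-step walk. We prove (b) and (c) for all $k$ together, treating children before parents.

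By (10), $u_r$ is harmless on the steps from $v$ to its children. If $r=n+1$, (b) is trivial. Otherwise $v\in A_r$ by (2), and $v$ is neither $Y$ nor $X_r$, so it has a child $v'\in A_r$. By (c) for $v'$, the signal $u_r$ is harmless on the step from $v'$ back to $v$. Hence $\Phi_vu_r=u_r$ is harmless on the steps from $v$ to its parents, which proves (b).

Under the hypothesis of (c), $u_r-u_k$ is harmless on those same steps. Subtracting it from $u_r$ proves the Claim.

By step 3, $u_{k^*}$ is harmless from $X_k$ to its children. The argument for (b) then makes it harmless on every step out of $X_k$. By step 2, $p_k$ is harmless from $X_k$ to its parents. So $u_k=p_k+u_{k^*}$ is harmless from $X_k$ to its parents as well.

**5. Conclusion.** We prove by induction on $k$ that

- $Y\notin L_k$, and $u_k$ is harmless on every step out of a node of $L_k$ along an edge of $G_k$;
- for $v\in C'_k$, the signal $u_{r(v,k)}$ is harmless on every step out of $v$.

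The assertions about $X_k$ were just proved, since $X_k$ has no children in $G_k$. Those about the members of $C'_{k-1}$ follow from the induction hypothesis, because $r(v,k-1)$ equals $k$ if $v\notin S_k$ and $r(v,k)$ otherwise. None of these nodes is $Y$.

Now let $v\in L_k$ be a node for which the harmlessness of $u_k$ has been established, and let $v'\neq X_k$ be a neighbor of $v$ in $M_k$. Either the two are adjacent in $G_k$, or they have a common child in $A_k$, to which (c) applies. In both cases $u_k$ is harmless on a step into $v'$. By the Claim, $v'\ne Y$ and $u_{r(v',k)}$ is harmless on every step out of $v'$. This is the first assertion if $v'\notin S_k$, and the second if $v'\in S_k$.

Continuing in this way covers $L_k\cup\partial_kL_k$. Hence $S$ is sealed. □

### Proof of Lemma 2

A prognostic schedule is trimmed, so it is valid exactly when it is sealed. Call an ordered choice of nodes $v_j\in S_j,\dots,v_k\in S_k$ along a path or walk of $H$ a *relay* for stages $j,\dots,k$.

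**Necessity.** Let $S$ be sealed. First, no node $v\in L_k\cap(D\cup X_{<k})$ is adjacent in $H$ to an action $X_l$ with $l\ge k$. Otherwise $v$ would belong to the family of a child $d\in D$ of $X_l$. A directed path within $D$ from $d$ to $Y$ avoids $S_k$, and this would put $Y$ in $L_k$. So all $H$-edges at $v$ are edges of $M_k$ and stay within $D\cup X_{<k}$.

Consequently, suppose a path of $H$ ending at $Y$ has a node of $D\cup X_{<k}$ in $C'_{k-1}\cup L_k\cup\partial_kL_k$. Then that node or a later one lies in $C'_k\cap S_k$. This is immediate from (9) if the node is in $S_k$. If it is not, it lies in $L_k$, and the path must leave $L_k$ through $\partial_kL_k$.

Take a path from $v\in J_j$ to $Y$. We may assume that $j$ is the least index with $v\in J_j$. Then either $v=X_{j-1}\in C'_{j-1}$, or $v$ has a directed path to $X_j$ whose interior avoids $S_j$, so that $v\in L_j\cup\partial_jL_j$. Applying the preceding paragraph for $k=j,\dots,n$ produces the relay.

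**Sufficiency.** Assume that every path has a relay. Then so does every walk of $H$ from $J_j$ to $Y$, since erasing loops preserves order. Call $v$ *$k$-reached* if, for some $j\le k$, some walk of $H$ from $J_j$ to $v$ has no relay for stages $j,\dots,k$ strictly before its last position. Then:

- members of $J_k$, and $(k-1)$-reached nodes, are $k$-reached;
- the $H$-neighbors of a $k$-reached node outside $S_k$ are $k$-reached;
- $Y$ is not $k$-reached, since it belongs to none of $S_1,\dots,S_n$.

We show by induction on $k$ that every node of $D\cup X_{<k}$ in $C'_{k-1}\cup L_k\cup\partial_kL_k$ is $k$-reached. For $C'_{k-1}$ this follows from (9), the induction hypothesis and $X_{k-1}\in J_k$.

Any other such node ends a path of $M_k$ that starts at $X_k$ or in $C'_{k-1}\setminus S_k$, and whose earlier nodes lie in $L_k$. An edge of this path that comes from the family of a member of $D$ is an edge of $H$ within $D\cup X_{<k}$. Every other edge comes from the family of a node of $A_k\setminus D$. That node is one of $X_1,\dots,X_k$, or has a directed path to one of them that otherwise avoids $D\cup X$. So all members of its family that lie in $D\cup X_{<k}$ belong to $J_k$.

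Moving along the path, each node of $D\cup X_{<k}$ is therefore either in $J_k$ or an $H$-neighbor of a $k$-reached node outside $S_k$. This completes the induction. In particular $Y\notin L_k$, and $S$ is sealed. □
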